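\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\UP}{U_{\mathrm{P}}}
\newcommand{\xs}{x^{\star}}
\newcommand{\as}{\alpha^{\star}}
\newcommand{\Ccut}{\mathcal{C}_{\mathrm{cut}}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of NP-Completeness for Contract Design\\ with Quadratic Costs over Cut-Based Polymatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

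\begin{document}
\maketitle

\begin{abstract}
A principal offers a share of the reward to an agent, who chooses an effort vector in a polymatroid and pays a separable quadratic cost. Klimm, Lippke, and Warode proved that it is NP-complete to decide whether some share gives the principal a prescribed utility, when the rank function is a directed cut function plus a modular function and all data are rationals in binary. We give a short, self-contained proof of their theorem. It also shows that the problem stays hard when all cost curvatures equal one and the digraph is acyclic.

We keep their plan of reducing from Subset Sum by repeatedly copying a reward curve. The laborious part of their proof is to follow the agent's response between two copies. We avoid this altogether: three independent two-node gadgets correct the reward there, and their analysis needs only that Euclidean projection is monotone and nonexpansive.
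\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

A principal who cannot observe an agent's effort can still encourage it by promising the agent a share of the reward. A larger share buys more effort but leaves less for the principal. When the agent divides effort among activities that compete for resources, the share also affects which activities are pursued. How hard is it to choose this one number well?

Klimm, Lippke, and Warode~\cite{KLW26} study the question for effort vectors $x$ in a polymatroid, with reward $m^\top x$ and cost $\sum_e\beta_ex_e^2/2$. A share $\alpha\in[0,1]$ induces a unique best response $\xs(\alpha)$ and gives the principal the utility $\UP(\alpha)=(1-\alpha)\,m^\top\xs(\alpha)$. Their main hardness theorem~\cite[Thm.~4.1]{KLW26} concerns rank functions given explicitly as a directed cut function plus a modular function, with rational data in binary. It says that deciding whether $\max_\alpha\UP(\alpha)$ reaches a given threshold is NP-complete. The proof fills an appendix of more than twenty-five pages and draws on further tools for submodular functions.

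We reprove this theorem in full (Theorem~\ref{thm:main}), without using any result of~\cite{KLW26}.

\begin{description}
\item[Hardness.] The reduction rests on a gadget that encodes the subset sums of any superincreasing sequence of positive integers (Theorem~\ref{thm:gadget}). The hard instances have $\beta_e=1$ for all $e$ and an acyclic digraph. The reduction in~\cite{KLW26} uses curvatures of exponentially different sizes.
\item[Membership in NP.] A set of tight constraints in a flow formulation of the agent's problem is a certificate, and two linear programs verify it (Proposition~\ref{prop:np}).
\end{description}

The shorter proof has a price in instance size. Our gadget uses seven nodes per item where that of~\cite{KLW26} uses three, and its numbers are longer, though still of polynomial bit length.

\paragraph{Techniques.}
The plan of the reduction is due to~\cite{KLW26}. A \emph{comb} is an instance whose reward stays below a line and meets it in a prescribed set of \emph{contacts}. Adding one node makes the reward curve reappear in a second, translated window, and this is used to double the contacts. The union of two suitable combs has a contact exactly if a Subset Sum instance is solvable. A parabola with its top near the contacts turns this into a question about $\UP$. All four ideas are theirs.

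The difficulty is that the two copies of the reward curve must lie under one line, and the reward must stay below this line in the transition between them. In~\cite{KLW26}, the new node achieves this by merging with two auxiliary elements. One then has to describe the response while the new node passes all the old ones, tune the parameters so that the resulting reward has the right shape, and verify the tuning at every level of the recursion.

Our contribution is to separate copying from shaping. The new node only copies. We make it so fast that its arcs are all empty in the first window and all saturated in the second. Of the transition we use only that the slope of the reward lies between $0$ and an explicit number $Q$. The shaping is done by three \emph{ramps}, two-node components that interact with nothing else and each add slope $Q$ on an interval of our choice. Together they add slope $Q$ in both windows, while in the transition they add first $0$ and then $2Q$. Whatever the old nodes do, the reward first falls away from the new line and then returns towards it. The point at which the added slope switches from $0$ to $2Q$ is free, and we use it to align the two copies.

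\paragraph{Related work.}
D\"utting, Ezra, Feldman, and Kesselheim~\cite{DEFK21} introduced combinatorial contracts and proved NP-hardness for budget-additive success probabilities. There the agent's problem is itself hard, whereas here it is a convex quadratic program. Besides hardness, Klimm, Lippke, and Warode~\cite{KLW26} give exact algorithms, bounds on the number of breakpoints of $\xs$, and approximation schemes. We do not revisit those results.

Replicating a solution path by a small extension of the instance is an established way to make the path exponentially long. See Zadeh~\cite{Zad73} for minimum-cost flows, Mairal and Yu~\cite{MY12} for the Lasso, and Allman, Lo, and McCormick~\cite{ALM22} for a related construction with two-parameter minimum cuts. Disser and Skutella~\cite{DS19} derive NP-hardness results for parametric flows from two such counting gadgets, perturbed by the items of a Partition instance. Sugishita and Carvalho~\cite{SC25} show that bilevel linear programming is NP-complete with a single upper-level variable. In these two hardness results the parametric problem is a linear program, which for polymatroids and linear costs would make contract design easy~\cite[Thm.~2.1]{KLW26}.

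\section{Preliminaries}\label{sec:prelim}

\paragraph{Contract model.}
Let $E$ be a finite set of activities. We write $x(S):=\sum_{e\in S}x_e$, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. A \emph{rank function} is a monotone submodular function $f\colon2^E\to\R$ with $f(\emptyset)=0$. Its polymatroid is
\[
P(f):=\{x\in\R^E_{\ge0}:x(S)\le f(S)\text{ for all }S\subseteq E\}.
\]
An instance consists of $f$, rewards $m\in\Q^E_{>0}$, and curvatures $\beta\in\Q^E_{>0}$. For $\alpha\in[0,1]$, the best response $\xs(\alpha)$ is the unique maximizer of $\alpha\,m^\top x-\sum_e\beta_ex_e^2/2$ over $P(f)$. An \emph{optimal contract} $\as$ maximizes $\UP(\alpha):=(1-\alpha)\,m^\top\xs(\alpha)$ over $[0,1]$.

\paragraph{Cuts and flows.}
Let $D$ be a loopless digraph on $E$ with rational arc capacities $u\ge0$, and let $\cut_D(S)$ be the total capacity of the arcs leaving $S$. As in~\cite{KLW26}, the class $\Ccut$ consists of the instances whose rank function is given as $f(S)=\cut_D(S)+\omega(S)$ with $\omega\in\Q^E$. The input lists $D$, $u$, $\omega$, $m$, and $\beta$ in binary.

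A \emph{flow} is a vector $\varphi$ on the arcs with $0\le\varphi\le u$; conservation is not required. Let $(\partial\varphi)_e$ be the outflow minus the inflow at $e$, and put
\[
Z:=\{\partial\varphi:\varphi\text{ is a flow}\}.
\]
Every $y\in Z$ has $\one^\top y=0$. The following facts are standard, part~(b) being a form of Gale's supply--demand theorem~\cite{Gal57}. The proof is in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:flows}
Let $f(S)=\cut_D(S)+\omega(S)$.
\begin{enumerate}
\item[(a)] The function $f$ is a rank function if and only if each $\omega_e$ is at least the total capacity of the arcs entering $e$.
\item[(b)] In that case, $P(f)=\{x\ge0:x\le\omega+y\text{ for some }y\in Z\}$.
\end{enumerate}
\end{lemma}

\paragraph{Projections.}
A point $y$ of a nonempty compact convex set $C$ is the Euclidean projection of $z$ onto $C$ if and only if
\begin{equation}\label{eq:proj}
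(z-y)^\top(y'-y)\le0\qquad\text{for all }y'\in C.
\end{equation}
The next lemma is the usual consequence that projection is monotone and nonexpansive. The proof is in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:slope}
Let $y(t)$ be the projection of $tv+c$ onto $C$, for fixed vectors $v$ and $c$. Then, for $t\le t'$,
\[
0\le v^\top y(t')-v^\top y(t)\le\|v\|^2\,(t'-t).
\]
\end{lemma}

\section{Combs from translations and ramps}\label{sec:combs}

We first work with projections onto $Z$, where no sign constraints interfere. Section~\ref{sec:hardness} converts the result into a contract instance.

A \emph{network} $N$ consists of a nonempty node set $V$, a loopless digraph on $V$ with rational capacities $u\ge0$, \emph{velocities} $v\in\Z^V$, and \emph{offsets} $c\in\Q^V$. At \emph{time} $t\ge0$, let $y(t)$ be the projection of $tv+c$ onto the set $Z$ of this digraph. The \emph{marginals} and the \emph{reward} are
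\[
\rho(t):=tv+c-y(t)\qquad\text{and}\qquad r(t):=v^\top y(t).
\]
Rewards add under disjoint unions of networks, because the set $Z$ of a union is a product.

A flow $\varphi$ is \emph{optimal} at time $t$ if $\partial\varphi=y(t)$. Put $\rho:=tv+c-\partial\varphi$. For every flow $\varphi'$, we have $\rho^\top\partial\varphi'=\sum_{(e,e')}\varphi'(e,e')(\rho_e-\rho_{e'})$. So, by \eqref{eq:proj}, $\varphi$ is optimal if and only if
\begin{equation}\label{eq:opt}
\text{each arc $(e,e')$ is saturated if $\rho_e>\rho_{e'}$, and empty if $\rho_e<\rho_{e'}$.}
\end{equation}

We say that $N$ is \emph{bounded by} $M$ if $\sum_e(|v_e|+|c_e|)$ plus the total capacity of all arcs is at most $M$. Then $|v_e|\le M$ and $|c_e-y_e(t)|\le M$, so
\begin{equation}\label{eq:rho}
|\rho_e(t)|\le M(1+t)\qquad\text{for all }e\in V\text{ and }t\ge0.
\end{equation}

The following is a variant, for networks, of the combs of~\cite{KLW26}.

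\begin{definition}\label{def:comb}
Let $\Gamma\subseteq[0,\infty)$ be finite and nonempty, and let $p\ge0$ and $q\ge1$ be integers. A network is a \emph{comb} with \emph{contacts} $\Gamma$ and \emph{line} $p+qt$ if its \emph{gap} $G(t):=p+qt-r(t)$ vanishes on $\Gamma$ and satisfies $G(t)\ge\dist(t,\Gamma)$ for all $t\ge0$.
\end{definition}

\paragraph{Ramps.}
For an integer $W\ge1$ and rationals $0\le\tau\le\tau'$, the \emph{ramp} $R_W[\tau,\tau']$ has two nodes, with velocities $(W,-W)$ and offsets $(-W\tau,W\tau)$. Its only arc goes from the first node to the second and has capacity $W(\tau'-\tau)$. Here we project $W(t-\tau)(1,-1)$ onto the segment from $0$ to $W(\tau'-\tau)(1,-1)$. Hence the reward is
\[
2W^2\cdot\operatorname{length}\bigl([\tau,\tau']\cap[0,t]\bigr),
\]
which has slope $2W^2$ on $[\tau,\tau']$ and slope $0$ elsewhere. The ramp is bounded by $W(2+\tau+\tau')$.

For an integer $\gamma\ge0$, the ramp $R_1[0,\gamma]$ has the reward $2\min(t,\gamma)$. With the line $\gamma+t$, its gap is $|t-\gamma|$. So it is a comb with the single contact $\gamma$.

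\paragraph{Translation.}
Let $N$ have $n$ nodes and be bounded by an integer $M\ge1$. Let $\mu\ge1$ be an integer, and put
\[
W:=8n\mu M,\qquad d_e:=\mu(M-v_e)\quad(e\in V),\qquad J:=\sum_{e\in V}(W-v_e)\,d_e.
\]
The network $\tilde N$ arises from $N$ by adding a node $b$ with velocity $W$ and offset $-W(\mu-\frac12)$, and an arc $(b,e)$ of capacity $d_e\ge0$ for each $e\in V$. These capacities are those of the translation extension of~\cite[Lemma~B.11]{KLW26}. Saturating the new arcs has the same effect on the old nodes as turning time back by $\mu$, apart from a common shift of their marginals. The proof is in Appendix~\ref{app:combs}.

\begin{lemma}\label{lem:translation}
The reward $\tilde r$ of $\tilde N$ satisfies
\[
\tilde r(t)=r(t)\quad\text{for }0\le t\le\mu-1,\qquad\quad\tilde r(t)=r(t-\mu)+J\quad\text{for }t\ge\mu.
\]
Moreover, $0\le J\le W^2$, the velocities $\tilde v$ of $\tilde N$ have $\|\tilde v\|^2\le2W^2$, and $\tilde N$ is bounded by $3\mu W$.
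\end{lemma}

\paragraph{Doubling.}
Suppose now that $N$ is a comb with contacts $\Gamma\subseteq[0,\mu-1]$ and line $p+qt$, where $q\le M^2$. Put
\[
Q:=2W^2,\qquad\sigma:=\mu-\frac12+\frac{J-q\mu}{2Q}.
\]
Both $J$ and $q\mu$ lie in $[0,W^2]$, so $\mu-1\le\sigma\le\mu$. Let $N'$ be the disjoint union of $\tilde N$ and the three ramps
\[
R_W[0,\mu-1],\qquad R_W[\sigma,\mu],\qquad R_W[\sigma,2\mu].
\]
Table~\ref{tab:step} shows their effect. The proof is in Appendix~\ref{app:combs}.

\begin{table}[ht]
\centering
\begin{tabular}{lcl}
\toprule
interval & total slope of the ramps & gap of $N'$ to the line $p+(q+Q)t$\\
\midrule
$[0,\mu-1]$ & $Q$ & equals $G(t)$\\
$[\mu-1,\sigma]$ & $0$ & rises at rate at least $1$\\
$[\sigma,\mu]$ & $2Q$ & falls at rate at least $1$\\
$[\mu,2\mu]$ & $Q$ & equals $G(t-\mu)$\\
$[2\mu,\infty)$ & $0$ & is at least $G(t-\mu)$\\
\bottomrule
\end{tabular}
\caption{One doubling step. The second and third rows use only that the slope of $\tilde r$ lies in $[0,Q]$.}\label{tab:step}
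\end{table}

\begin{lemma}\label{lem:doubling}
The network $N'$ is a comb with contacts $\Gamma\cup(\Gamma+\mu)$ and line $p+(q+Q)t$. It has $n+7$ nodes and is bounded by $M':=144\,n\mu^2M$, and $q+Q\le(M')^2$.
\end{lemma}

Starting from one ramp and doubling $k$ times gives the gadget. The proof is in Appendix~\ref{app:combs}.

\begin{theorem}\label{thm:gadget}
Let $k\ge1$, and let $\gamma\ge0$ and $\mu_1,\dots,\mu_k$ be integers with $\mu_i>\gamma+\sum_{j<i}\mu_j$ for all $i$. In polynomial time, one can compute an acyclic network on $7k+2$ nodes, an integer by which it is bounded, and an integer $q\ge1$, such that the network is a comb with line $\gamma+qt$ and contacts
\[
\Bigl\{\gamma+\sum_{i=1}^k\chi_i\mu_i:\chi\in\{0,1\}^k\Bigr\}.
\]
\end{theorem}

\section{Hardness for quadratic costs}\label{sec:hardness}

We can now prove the theorem of Klimm, Lippke, and Warode. Its first sentence is~\cite[Thm.~4.1]{KLW26}.

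\begin{theorem}\label{thm:main}
For instances of $\Ccut$ and thresholds $\vartheta\in\Q$, deciding whether $\UP(\as)\ge\vartheta$ is NP-complete. It remains so if $\beta=\one$ and the digraph is acyclic.
\end{theorem}

The proof is completed in Appendix~\ref{app:hardness}. We reduce from Subset Sum, which is NP-complete~\cite{GJ79}: given positive integers $a_1,\dots,a_k$ and $T$, decide whether $a^\top\chi=T$ for some $\chi\in\{0,1\}^k$. We may assume that $T\le\sum_ia_i$.

\paragraph{Two combs.}
Put $H:=1+\sum_ia_i$ and $\ell:=2^kH$. Apply Theorem~\ref{thm:gadget} once with $\gamma=0$ and $\mu_i=2^{i-1}H+a_i$, and once with $\gamma=T$ and $\mu_i=2^{i-1}H$. In both cases $\gamma+\sum_{j<i}\mu_j<2^{i-1}H\le\mu_i$, as required. The two combs have the contacts
\[
\Gamma_1=\Bigl\{H\sum_i\chi_i2^{i-1}+a^\top\chi:\chi\in\{0,1\}^k\Bigr\},\qquad
\Gamma_2=\{Hj+T:j=0,\dots,2^k-1\}.
\]
Since $a^\top\chi$ and $T$ lie in $[0,H)$, reducing modulo $H$ shows that $\Gamma_1$ meets $\Gamma_2$ if and only if $a^\top\chi=T$ for some $\chi$.

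Let $N$ be the disjoint union of the two combs. We denote its node set by $E$, its digraph by $D$, and its other data by $v,c,y,\rho,r$ as before. It is bounded by the sum $M$ of the two bounds. Write the sum of the two lines as $T+qt$. The gap $G(t):=T+qt-r(t)$ is the sum of the two gaps. It vanishes on $\Gamma_1\cap\Gamma_2\subseteq[1,\ell]$ and is at least $\dist(t,\Gamma_1)+\dist(t,\Gamma_2)$. As $\Gamma_1$ and $\Gamma_2$ consist of integers,
\begin{equation}\label{eq:dichotomy}
\begin{aligned}
&\text{for a yes-instance,}&&G(t)=0\ \text{ for some }t\in[1,\ell];\\
&\text{for a no-instance,}&&G(t)\ge1\ \text{ for all }t\ge0.
\end{aligned}
\end{equation}

\paragraph{The contract instance.}
Put
\[
K:=4q^2\ell^2M,\qquad w:=v+(M+K)\one,\qquad\omega:=M\one-c,\qquad\lambda:=\frac{w^\top\omega+T}{q}.
\]
The reduction outputs
\begin{equation}\label{eq:instance}
f(S):=\cut_D(S)+\omega(S),\qquad m:=\lambda w,\qquad\beta:=\one,\qquad\vartheta:=q(\lambda^2-\ell^2).
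\end{equation}
Since $N$ is bounded by $M$ and has a nonzero integer velocity, each $\omega_e$ exceeds the total capacity of $D$ by at least $1$. So $f$ is a rank function by Lemma~\ref{lem:flows}(a). Moreover, $w_e\ge K$ and $\omega_e\ge1$ for all $e$, so
\begin{equation}\label{eq:lambda}
\lambda\ge K/q\ge4q\ell^2.
\end{equation}
In particular $m>0$, and the instance belongs to $\Ccut$.

For $t\ge0$, let $X(t)$ be the projection of $tw$ onto $P(f)$. Completing the square in the agent's objective gives $\xs(\alpha)=X(\lambda\alpha)$. Therefore
\begin{equation}\label{eq:utility}
\UP(t/\lambda)=(\lambda-t)\,w^\top X(t)\qquad\text{for }0\le t\le\lambda.
\end{equation}
The large constant $K$ makes all marginal utilities of the agent nonnegative after a very short time, and from then on the agent follows the network. The proof is in Appendix~\ref{app:hardness}.

\begin{lemma}\label{lem:embed}
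For $t\ge1/(2q)$, we have $X(t)=\omega+y(t)$ and $w^\top X(t)=q(\lambda+t)-G(t)$.
\end{lemma}

For $1/(2q)\le t\le\lambda$, the principal's utility is thus $q(\lambda^2-t^2)-(\lambda-t)\,G(t)$. The parabola drops by only $q\ell^2$ on $[0,\ell]$, whereas a gap of $1$ there costs almost $\lambda$. This separates the two cases of \eqref{eq:dichotomy}. The proof is in Appendix~\ref{app:hardness}.

\begin{proposition}\label{prop:correct}
The instance \eqref{eq:instance} has $\UP(\as)\ge\vartheta$ if and only if $a^\top\chi=T$ for some $\chi\in\{0,1\}^k$.
\end{proposition}

Membership in NP holds for arbitrary rational curvatures and digraphs. We use the familiar device of guessing which constraints are tight; compare Vavasis~\cite{Vav90}. The proof is in Appendix~\ref{app:hardness}.

\begin{proposition}\label{prop:np}
Every instance of $\Ccut$ has an optimal contract, and deciding whether $\UP(\as)\ge\vartheta$ is in NP.
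\end{proposition}

\section{Conclusion and open problems}\label{sec:conclusion}

The hardness of choosing a share does not depend on a fine analysis of the response path. It suffices to copy the reward curve, to bound its slope between the copies, and to add independent ramps. Our numbers are exponentially large, so the question from~\cite{KLW26} whether the problem is strongly NP-hard is not settled here. The new node in each doubling step is joined to all earlier nodes, and it would be interesting to know whether hardness persists for digraphs of bounded degree.

\appendix

\section{Omitted proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:flows}]
(a) Cut functions are submodular and vanish at $\emptyset$, so only monotonicity is in question. Adding $e$ to $S$ removes from the cut only arcs that enter $e$. Hence $f(S\cup\{e\})-f(S)$ is at least $\omega_e$ minus the capacity entering $e$, with equality for $S=E\setminus\{e\}$.

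(b) Put $g:=x-\omega$. We show that $g(S)\le\cut_D(S)$ for all $S$ if and only if $g\le y$ for some $y\in Z$. One direction holds because $y(S)\le\cut_D(S)$ for $y\in Z$. For the other, add a source with an arc of capacity $g_e^+:=\max(g_e,0)$ to each $e$, and a sink with an arc of capacity $g_e^-:=\max(-g_e,0)$ from each $e$. The cut formed by the source and a set $S\subseteq E$ has capacity
\[
\cut_D(S)+g^+(E\setminus S)+g^-(S)=g^+(E)+\cut_D(S)-g(S)\ge g^+(E).
\]
By the max-flow min-cut theorem, some source--sink flow saturates all source arcs. Its restriction $\varphi$ to $D$ satisfies $\partial\varphi\ge g^+-g^-=g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Let $t<t'$ and $\Delta:=y(t')-y(t)$. Apply \eqref{eq:proj} at time $t$ with $y'=y(t')$, and at time $t'$ with $y'=y(t)$. The sum of the two inequalities is $\|\Delta\|^2\le(t'-t)\,v^\top\Delta$. So $v^\top\Delta\ge0$. By the Cauchy--Schwarz inequality, $\|\Delta\|\le(t'-t)\|v\|$, and hence $v^\top\Delta\le(t'-t)\|v\|^2$.
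\end{proof}

\section{Omitted proofs for Section~\ref{sec:combs}}\label{app:combs}

\begin{proof}[Proof of Lemma~\ref{lem:translation}]
Since $|v_e|\le M$, we have $0\le d_e\le2\mu M$, and so $d(V)\le W/4$.

Let first $0\le t\le\mu-1$. Take a flow that is optimal for $N$ at time $t$, and leave the new arcs empty. The old nodes keep their marginals $\rho_e(t)$. By \eqref{eq:rho}, the marginal of $b$ is
\[
W\bigl(t-\mu+\tfrac12\bigr)\le-W/2\le-M(1+t)\le\rho_e(t)\qquad\text{for all }e\in V.
\]
So \eqref{eq:opt} holds on all arcs of $\tilde N$, and $\tilde r(t)=r(t)$.

Now let $t=\mu+s$ with $s\ge0$. Take a flow that is optimal for $N$ at time $s$, and saturate the new arcs. The net outflow is $y_e(s)-d_e$ at $e\in V$ and $d(V)$ at $b$. The marginal of $e\in V$ is
\[
(\mu+s)v_e+c_e-y_e(s)+\mu(M-v_e)=\rho_e(s)+\mu M.
\]
The old marginals are thus ordered as in $N$ at time $s$, and \eqref{eq:opt} holds on the old arcs. By \eqref{eq:rho} and $W/4\ge2\mu M$, the marginal of $b$ is
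\[
W\bigl(s+\tfrac12\bigr)-d(V)\ge Ws+W/4\ge M(1+s)+\mu M\ge\rho_e(s)+\mu M\qquad\text{for all }e\in V.
\]
So \eqref{eq:opt} also holds on the new arcs, and $\tilde r(t)=v^\top(y(s)-d)+W\,d(V)=r(s)+J$.

Finally, $M\le W/8$ gives $0\le J\le2W\,d(V)\le W^2$ and $\|\tilde v\|^2\le W^2+M^2\le2W^2$. The network $\tilde N$ is bounded by $M+W+\mu W+W/4\le3\mu W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
Let $h$ be the total reward of the three ramps. It has $h(0)=0$ and the slopes listed in Table~\ref{tab:step}. Put
\[
\Gamma':=\Gamma\cup(\Gamma+\mu),\qquad G'(t):=p+(q+Q)t-\tilde r(t)-h(t).
\]

We first consider $0\le t\le\mu-1$. Here $h(t)=Qt$ and $\tilde r(t)=r(t)$, so $G'(t)=G(t)$. Hence $G'(t)\ge\dist(t,\Gamma')$, and $G'$ vanishes on $\Gamma$.

Next let $t\ge\mu$. By the choice of $\sigma$,
\[
h(\mu)=Q(\mu-1)+2Q(\mu-\sigma)=Q\mu+q\mu-J.
\]
So $h(t)\le Qt+q\mu-J$, with equality for $t\le2\mu$. Together with $\tilde r(t)=r(t-\mu)+J$, this gives $G'(t)\ge G(t-\mu)$, again with equality for $t\le2\mu$. Hence $G'(t)\ge\dist(t,\Gamma+\mu)\ge\dist(t,\Gamma')$, and $G'$ vanishes on $\Gamma+\mu\subseteq[\mu,2\mu]$.

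It remains to treat $[\mu-1,\mu]$. By Lemmas~\ref{lem:slope} and~\ref{lem:translation}, all difference quotients of $\tilde r$ lie in $[0,Q]$. On $[\mu-1,\sigma]$, where $h$ is constant, those of $G'$ are therefore at least $(q+Q)-Q\ge1$. On $[\sigma,\mu]$, where $h$ has slope $2Q$, they are at most $(q+Q)-2Q\le-1$, because $q\le W^2$. Thus every $t\in[\mu-1,\mu]$ has an endpoint $t_0\in\{\mu-1,\mu\}$ with
\[
G'(t)\ge G'(t_0)+|t-t_0|\ge\dist(t_0,\Gamma')+|t-t_0|\ge\dist(t,\Gamma').
\]
So $N'$ is a comb as claimed.

Each of the three ramps is bounded by $W(2+3\mu)\le5\mu W$. Hence $N'$ is bounded by $18\mu W=M'$, and $q+Q\le3W^2\le(M')^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
Start with the comb $R_1[0,\gamma]$, which has the contact $\gamma$ and the line $\gamma+t$ and is bounded by $M_0:=\gamma+2$. For $i=1,\dots,k$, apply Lemma~\ref{lem:doubling} with $\mu=\mu_i$. Its hypotheses hold, since the largest contact so far is $\gamma+\sum_{j<i}\mu_j\le\mu_i-1$ and the lemma preserves the condition $q\le M^2$. The result has the stated contacts and $7k+2$ nodes. It is acyclic, because each step adds a node without entering arcs and three isolated arcs.

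The bound after step $i$ is $M_i=144(7i-5)\mu_i^2M_{i-1}$, so $\log M_k=O(k\log(2k\mu_k))$. All velocities, offsets, and capacities have absolute value at most $M_k$, and $q\le M_k^2$. In each step, the numbers $W$, $d_e$, $J$, and $q$ are integers, so the offsets and capacities created in that step are multiples of $1/(4W)$, where $W\le M_k$. They are never changed afterwards. Thus all numbers have polynomial bit length, and the construction takes polynomial time.
\end{proof}

\section{Omitted proofs for Section~\ref{sec:hardness}}\label{app:hardness}

\subsection{Correctness of the reduction}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $x:=\omega+y(t)$. Since each $\omega_e$ exceeds the total capacity of $D$, we have $x\ge0$, so $x\in P(f)$ by Lemma~\ref{lem:flows}(b). The vector
\[
g:=tw-x=\rho(t)+\bigl(t(M+K)-M\bigr)\one
\]
is nonnegative, because \eqref{eq:rho} gives $g_e\ge tK-2M\ge0$ for $t\ge1/(2q)$.

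Let $x'\in P(f)$. By Lemma~\ref{lem:flows}(b), $x'\le\omega+y'$ for some $y'\in Z$. Then
\[
g^\top(x'-x)\le g^\top\bigl(y'-y(t)\bigr)=\rho(t)^\top\bigl(y'-y(t)\bigr)\le0.
\]
The three steps use $g\ge0$, the fact that $\one$ is orthogonal to $Z$, and \eqref{eq:proj} for $y(t)$. So $x=X(t)$ by \eqref{eq:proj}. Using $\one^\top y(t)=0$ once more,
\[
w^\top X(t)=w^\top\omega+r(t)=(q\lambda-T)+\bigl(T+qt-G(t)\bigr)=q(\lambda+t)-G(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
For a yes-instance, \eqref{eq:dichotomy} gives a time $t\in[1,\ell]$ with $G(t)=0$, and $t\le\lambda$ by \eqref{eq:lambda}. By \eqref{eq:utility} and Lemma~\ref{lem:embed},
\[
\UP(t/\lambda)=q(\lambda^2-t^2)\ge\vartheta.
\]

For a no-instance, let $t\in[0,\lambda]$ be arbitrary. By Lemma~\ref{lem:slope}, the function $w^\top X$ is nondecreasing. Lemma~\ref{lem:embed} at the time $t+1/(2q)$ and $G\ge1$ give
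\[
w^\top X(t)\le w^\top X\Bigl(t+\frac1{2q}\Bigr)\le q(\lambda+t)-\frac12.
\]
Hence, by \eqref{eq:utility},
\[
\UP(t/\lambda)\le q\lambda^2-qt^2-\frac{\lambda-t}2.
\]
If $t>\ell$, then $qt^2>q\ell^2$. If $t\le\ell$, then $(\lambda-t)/2\ge(4q\ell^2-\ell)/2>q\ell^2$ by \eqref{eq:lambda}. In both cases $\UP(t/\lambda)<\vartheta$.
\end{proof}

\subsection{NP-completeness}

We use two textbook facts. A feasible point maximizes a differentiable concave function over a polyhedron if and only if its gradient is a nonnegative combination of the outer normals of the tight constraints. Rational linear programs can be solved exactly in polynomial time~\cite{Sch86}.

\begin{proof}[Proof of Proposition~\ref{prop:np}]
Valid inputs are recognized in polynomial time by Lemma~\ref{lem:flows}(a). By Lemma~\ref{lem:flows}(b), the agent maximizes $\alpha\,m^\top x-\frac12x^\top\diag(\beta)\,x$ over the pairs $z=(x,\varphi)$ with
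\[
0\le x\le\omega+\partial\varphi,\qquad0\le\varphi\le u.
\]
Write this system, which has polynomial size, as $Az\le\eta$. For a set $I$ of its rows, let $\Pi_I$ be the polyhedron of all $(\alpha,z,\pi)$ with
\begin{gather*}
0\le\alpha\le1,\qquad Az\le\eta,\qquad\pi\ge0,\qquad A^\top\pi=\bigl(\alpha m-\diag(\beta)\,x,\ 0\bigr),\\
(Az)_i=\eta_i\quad\text{for }i\in I,\qquad\pi_i=0\quad\text{for }i\notin I.
\end{gather*}
By the optimality criterion above, every point of $\Pi_I$ has $x=\xs(\alpha)$, and every $\alpha\in[0,1]$ occurs in some $\Pi_I$.

The certificate is the set $I$. The verifier rejects if $\Pi_I$ is empty. Otherwise it minimizes and maximizes $\alpha$ over $\Pi_I$, obtaining two points with shares $\alpha_0\le\alpha_1$. The segment between these points lies in $\Pi_I$, so on $[\alpha_0,\alpha_1]$ the response $\xs$ is their linear interpolation. There $\UP$ is a known rational polynomial of degree at most two. The verifier computes its maximum, which is attained at an endpoint or at the vertex of the parabola, and accepts if the maximum is at least $\vartheta$.

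This takes polynomial time. The finitely many closed intervals $[\alpha_0,\alpha_1]$ cover $[0,1]$. Hence an optimal contract exists, and some certificate is accepted if and only if $\UP(\as)\ge\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The problem is in NP by Proposition~\ref{prop:np}. The instance \eqref{eq:instance} is computed from $(a,T)$ in polynomial time, by two applications of Theorem~\ref{thm:gadget} and one evaluation of the formulas for $K,w,\omega,\lambda,m$, and $\vartheta$. It lies in $\Ccut$, has $\beta=\one$, and its digraph is acyclic. By Proposition~\ref{prop:correct}, this is a reduction from Subset Sum.
\end{proof}

\begin{thebibliography}{DEFK21}

\bibitem[ALM22]{ALM22}
M.~Allman, V.~Lo, and S.~T. McCormick.
Complexity of source-sink monotone 2-parameter min cut.
\emph{Operations Research Letters}, 50, 2022.

\bibitem[DEFK21]{DEFK21}
P.~D\"utting, T.~Ezra, M.~Feldman, and T.~Kesselheim.
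Combinatorial contracts.
In \emph{Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science (FOCS)}, 2021.

\bibitem[DS19]{DS19}
Y.~Disser and M.~Skutella.
The simplex algorithm is NP-mighty.
\emph{ACM Transactions on Algorithms}, 15(1), 2019. arXiv:1311.5935.

\bibitem[Gal57]{Gal57}
D.~Gale.
A theorem on flows in networks.
\emph{Pacific Journal of Mathematics}, 7:1073--1082, 1957.

\bibitem[GJ79]{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem[KLW26]{KLW26}
M.~Klimm, P.~Lippke, and P.~Warode.
The complexity of continuous contract design over polymatroids.
arXiv:2611.04934, 2026.

\bibitem[MY12]{MY12}
J.~Mairal and B.~Yu.
Complexity analysis of the Lasso regularization path.
In \emph{Proceedings of the 29th International Conference on Machine Learning (ICML)}, 2012.

\bibitem[SC25]{SC25}
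N.~Sugishita and M.~Carvalho.
Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable.
arXiv:2510.21126, 2025.

\bibitem[Sch86]{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem[Vav90]{Vav90}
S.~A. Vavasis.
Quadratic programming is in NP.
\emph{Information Processing Letters}, 36:73--77, 1990.

\bibitem[Zad73]{Zad73}
N.~Zadeh.
A bad network problem for the simplex method and other minimum cost flow algorithms.
\emph{Mathematical Programming}, 5:255--266, 1973.

\end{thebibliography}

\end{document}
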